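# Semi-Supervised Active Clustering with Optimal Deterministic Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-supervised active clustering (SSAC), a learner reconstructs an expert's $k$-clustering of $n$ points in $\mathbb R^m$ from same-cluster queries. Each cluster lies in a ball around its mean, and the ball can be enlarged by a factor $1+\epsilon$ without meeting another cluster. The known algorithms estimate the means by random sampling. Their query bounds grow with $n$ and are at least quadratic in $1/\epsilon$. We show that the deterministic query complexity of the problem is
$$\Theta\left(\frac{k^2}{\epsilon}+\frac{k}{\epsilon}\log\frac1\epsilon\right)$$
for all $k\ge2$ and $0<\epsilon\le1/2$, in the worst case over $n$ and $m$. Randomized algorithms that never err do no better. A weak oracle that answers with probability $q$ multiplies the complexity by $\Theta(1/q)$. We also give a randomized polynomial-time algorithm that meets the bound with any constant error probability, and we prove that allowing errors saves at most a doubly logarithmic factor.

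## 1 Introduction

A dataset often admits many reasonable clusterings, and the data alone cannot tell which one a user wants. A domain expert can resolve the ambiguity by saying whether two points belong together. Expert time is expensive, so the main cost is the number of such questions.

Ashtiani, Kushagra and Ben-David [4] formalized this task as the SSAC problem. They assume a multiplicative margin $\gamma=1+\epsilon$ around each cluster. Their algorithm estimates a cluster mean from random labeled points and then locates the cluster boundary by binary search. Kim and Ghosh [14] allowed the expert to answer "not-sure". They also singled out tight margins as the expensive case and reduced the dependence on the margin from $\epsilon^{-4}$ to $\epsilon^{-2}$.

This approach cannot go further, because a sample mean needs order $\epsilon^{-2}$ points to reach relative accuracy $\epsilon$. It leaves open how many queries the problem itself requires, and whether random sampling is needed at all.

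### 1.1 Our Contributions

We answer both questions. Write
$$\Lambda(k,\epsilon)=\frac{k}{\epsilon}\left(k+\log\frac1\epsilon\right).$$

First, a deterministic algorithm recovers the clustering with $O(\Lambda)$ answered queries (Theorem 1). The number of points, the dimension and the cluster sizes are arbitrary. The proof uses the fact that a cluster determines its mean, while the mean and the radius determine the cluster. Few sets are consistent in this way.

Second, every algorithm that never errs needs $\Omega(\Lambda)$ answered queries (Theorem 4). In particular, the logarithm is necessary even for two clusters and fully adaptive queries.

The deterministic algorithm uses exhaustive search. Our third result is a randomized algorithm that meets the same query bound in time nearly linear in the size of the data, up to a factor polynomial in $k/\epsilon$ (Theorem 3). Among bounded-error algorithms, its query bound is optimal up to a constant when $k\ge\log(1/\epsilon)$, and up to $O(\log\log(1/\epsilon))$ otherwise.

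**Remark 1.** The main text gives the algorithms and outlines the arguments. Complete proofs are in Appendices A and B.

### 1.2 Related Work

Without geometric assumptions, learning a partition takes $\Theta(nk)$ same-cluster queries [9, 17]. Ailon et al. [1] and Gamlath et al. [12] use such queries to approximate an optimal $k$-means solution, whereas our goal is exact recovery.

Bressan et al. [5, 6] recover more general clusters whose centers need not be their means. Their algorithms never err, but the number of queries is necessarily exponential in the dimension. Deshpande et al. [10] study the related condition of center proximity without queries. They show that a dataset can have $2^{\tilde\Omega(k/\epsilon)}$ such clusterings.

We use several classical ideas. The counting argument uses Maurey's empirical method [20]. The derandomization combines iterative reweighting [7, 8] with a union bound over execution histories, in the spirit of Moser and Tardos [18]. Points are labeled by variants of halving [16] and of the perceptron [19]. The efficient algorithm uses a control variate, as in variance-reduced gradient methods [13].

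Our lower bounds use the box theorems of Kővári, Sós and Turán [15] and of Erdős [11]. Alon [2] used a density theorem in a similar way to rule out small nets. Nets with a margin are studied in [3].

The closest works are [4] and [14], whose model we keep. Section 3.2 compares the bounds.

## 2 Problem Setting

### 2.1 Background

Let $\mathcal X\subset\mathbb R^m$ have $n$ points. For nonempty $C\subseteq\mathcal X$, let $\mu(C)$ be its mean and let $r(C)=\max_{x\in C}\|x-\mu(C)\|$ be its radius.

**Definition 1 (Center-based clustering).** A partition of $\mathcal X$ is center-based if every point is closer to the mean of its own cluster than to the mean of any other.

**Definition 2 ($\gamma$-margin property).** A partition has the $\gamma$-margin property if $\|y-\mu(C)\|>\gamma\, r(C)$ for every cluster $C$ and every $y\in\mathcal X\setminus C$.

Throughout, $k\ge2$ and $\gamma=1+\epsilon$ with $0<\epsilon\le1/2$. A partition is *admissible* if it has at most $k$ clusters and the $\gamma$-margin property. Let $\mathcal F$ be the family of all sets that occur as a cluster of an admissible partition.

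Our upper bounds need only admissibility. Our lower bounds hold for center-based partitions with exactly $k$ clusters. Logarithms are natural, and all implicit constants are absolute.

### 2.2 Problem Formulation

The learner knows $\mathcal X$, $k$ and $\epsilon$. It must output the admissible partition $\mathcal C$ held by an oracle.

**Definition 3 (Random-weak oracle [14]).** Given two points, a $q$ random-weak oracle either states correctly whether they share a cluster or says "not-sure". Each call is answered with probability at least $q$, whatever happened before. The oracle is *perfect* if $q=1$.

A pair may be asked again. Some such convention is necessary: the corners of a square have two admissible clusterings into pairs, and permanent abstentions could hide the difference. By repeating each query until it is answered, we simulate a perfect oracle at an expected cost of at most $1/q$ per query. We therefore describe all algorithms for a perfect oracle.

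To *label* a point is to find which previously labeled points share its cluster.

## 3 Deterministic SSAC

### 3.1 Recovery by Reweighting

Clusters are removed in decreasing order of size.

**Algorithm 1: SSAC by size scales**

1. Set $R=\mathcal X$ and $u=n/2$.
2. If $|R|>u$, run a *stage*. It outputs clusters of $\mathcal C$ contained in $R$, including all those with more than $u$ points. Remove them from $R$.
3. If $R\ne\emptyset$, halve $u$ and return to Step 2.

At the start of a stage, $R$ is a union of clusters of size at most $2u$. Hence $u<|R|\le2ku$, and
$$\sum_{\text{stages}}\frac{|R|}{u}\le\sum_{C\in\mathcal C}\ \sum_{u\ge|C|/2}\frac{|C|}{u}\le4k. \tag{1}$$

A stage finishes each cluster with a binary search whose cost does not depend on $n$. The *shells* about $c\in\mathbb R^m$ are the nonempty classes of points of $\mathcal X$ with a common value of $\lfloor\log_{1+\epsilon/4}\|x-c\|^2\rfloor$. This value is $-\infty$ for $x=c$. Put
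$$H=k\left\lceil 2+\frac5\epsilon\log\frac{36}{\epsilon^4}\right\rceil .$$

**Algorithm 2: BinarySearch$(c)$, for a cluster $C$ with a known member**

1. Number the shells about $c$ outward as $1,\dots,p$. Set $a=\max(0,p-H)$ and $b=p+1$.
2. While $b>a+1$, test whether one point of shell $j=\lfloor(a+b)/2\rfloor$ is in $C$. Set $a=j$ if it is, and $b=j$ otherwise.
3. Output the union of shells $1,\dots,a$.

This takes $O(\log(k/\epsilon))$ queries. It outputs $C$ whenever $\|c-\mu(C)\|\le\epsilon\, r(C)/5$ (Lemma 6).

The deterministic stage uses a *table*, which gives each $x\in R$ a locally finite set of *marks* in $(0,\infty)$. A suitable table exists by Lemma 9 and does not depend on the unknown clusters in $R$. Let $N=\lceil K\epsilon^{-1}\log(k/\epsilon)\rceil$ for a large absolute constant $K$. Ties are broken by a fixed rule.

**Algorithm 3: Deterministic stage**

Let $\rho=N/u$ and $\mathcal G=\{A\in\mathcal F: A\subseteq R,\ u/16\le|A|\le2u\}$.

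*Phase 1.* Label every point with a mark in $(0,\rho]$. Call a cluster *heavy* if its points carry at least $N/2$ such marks.

*Phase 2.* For each heavy cluster $C$, set $w(x)=\rho$ for all $x\in R$ and proceed as follows.

1. Label every $x$ with a mark in $(0,w(x)]$. Let $\mathcal G'$ consist of the members of $\mathcal G$ that agree with $C$ on these points.
2. Choose $A,A'\in\mathcal G'$ maximizing $|A\triangle A'|$. If this exceeds $\epsilon u/240$, double $w$ on $A\triangle A'$ and return to Step 1.
3. Take $A\in\mathcal G'$ of smallest radius and output BinarySearch$(\mu(A))$.

**Theorem 1.** *With the labeling rule of Lemma 10, Algorithms 1–3 deterministically recover every admissible clustering from $O(\Lambda(k,\epsilon))$ queries to a perfect oracle. With a $q$ random-weak oracle they never err, and they make $O(\Lambda(k,\epsilon)/q)$ queries in expectation.*

The proof first bounds the number of possible clusters near any given one. Each doubling in Phase 2 exhibits a large region without marks, and the regions from different doublings are disjoint. For a random table, an expensive run is therefore so unlikely that one table works for all targets. Finally, labeling costs only a constant per point, plus $O(k^2/\epsilon)$ overall, because of the following count.

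**Proposition 2.** *Every dataset has at most $k^{O(k/\epsilon)}$ admissible partitions, and some datasets have $k^{\Omega(k/\epsilon)}$.*

### 3.2 Comparison to Sampling-Based Results

For error probability $\delta$ and a perfect oracle, the bound of [4] is
$$O\left(k\log n+k^2\epsilon^{-4}\log(k/\delta)\right).$$
The bound stated in [14] has a sampling term of order $k^2q^{-(k-1)}\epsilon^{-2}\log(km/\delta)$, in addition to the cost of $k$ binary searches over $n$ points.

Theorem 1 removes the dependence on $n$, $m$ and $\delta$ and saves nearly a factor $1/\epsilon$. The improvement in $q$ comes simply from repeating unanswered queries.

## 4 SSAC in Polynomial Time

To avoid searching through $\mathcal F$, we move a center toward the mean of a target cluster $C\subseteq R$.

Let $\theta$ be a guess of the squared radius. Let $U\le|R|$ be an estimate of the size of $C$, and put $B=\lfloor|R|/U\rfloor$. Given a center $c$, choose $P\subseteq R$ to minimize $\sum_{x\in P}(\|x-c\|^2-\theta)$ subject to $|P|\le U$. This only requires sorting by distance. A *corrected Lloyd step* takes $B$ labeled uniform samples $x_1,\dots,x_B$ from $R$ and sets
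$$c^+=c-\frac{\epsilon}{120}\sum_{j=1}^B\left[\frac1{|R|}\sum_{x\in P}(c-x)+2\big(\mathbf 1_C(x_j)-\mathbf 1_P(x_j)\big)(c-x_j)\right]. \tag{2}$$

With coefficient $1$ in place of $2$, the bracket would be an unbiased estimate of a multiple of $c-\mu(C)$. The second copy of the correction is a perceptron step, and its progress pays for the sampling variance.

Lemma 5 gives a short list $\Theta(z)$ of guesses for $\theta$ from any point $z\in C$. In this section $N=\lceil K\epsilon^{-1}\log(k/(\epsilon\delta))\rceil$.

**Algorithm 4: Randomized stage**

*Phase 1.* Let $T=\lceil N|R|/u\rceil$. Draw and label three independent batches of uniform samples from $R$, of sizes $T$, $4T$ and $4T$.

*Phase 2.* For each cluster $C$ with $n_C\ge N/2$ samples in the first batch, proceed as follows.

1. Let $z$ be one of these samples, and set $U=\min(|R|,\,1.5\,n_C|R|/T)$.
2. For each positive $\theta\in\Theta(z)$, start at $z$ and make $N$ steps (2), using successive groups of $B$ samples from the second batch. Let $A_\theta$ be the set of points of $R$ within $\sqrt\theta$ of the final center. Put $A_0=\{z\}$.
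3. Take the smallest $\theta$ for which $A_\theta$ agrees with $C$ on the third batch, and output BinarySearch$(\mu(A_\theta))$.

The run is aborted if a step is undefined or if the total number of samples would exceed $72kN$.

**Theorem 3.** *Let $\delta\in(0,1)$. With the labeling rule of Appendix B.2, Algorithms 1, 2 and 4 recover every admissible clustering with probability at least $1-\delta$. The expected number of queries to a $q$ random-weak oracle is*
$$O\left(\frac{k}{q\epsilon}\left(k+\log\frac1{\epsilon\delta}\right)\right).$$
*The running time excluding queries is $n(m+\log n)\cdot\mathrm{poly}(k,1/\epsilon,\log(1/\delta))$ real operations.*

## 5 Lower Bounds

**Theorem 4.** *Suppose the oracle answers each call independently with probability exactly $q$. Consider an algorithm for center-based $k$-clusterings with the $\gamma$-margin property.*

*(a) If it never errs, then on some instance its expected number of queries is $\Omega(\Lambda(k,\epsilon)/q)$.*

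*(b) If it succeeds with probability at least $2/3$ on every instance, then on some instance its expected number of queries is*
$$\Omega\left(\frac{k}{q\epsilon}\left(k+\frac{\log(1/\epsilon)}{\log\log(4/\epsilon)}\right)\right).$$

The term $k^2/\epsilon$ comes from the vertices of a regular simplex. For the second term we embed a grid so that any combinatorial box can be moved from one cluster to the other. The move shifts both means just enough to restore the margin. Every half of the grid contains a box, so certifying that no box has moved requires inspecting half of the points.

## 6 Conclusion and Future Work

Theorems 1 and 4 determine the deterministic and zero-error query complexity of SSAC up to a constant factor, together with the cost of random abstentions. Three questions remain. We do not know whether a deterministic polynomial-time algorithm can meet the bound. For bounded error and $k<\log(1/\epsilon)$, a doubly logarithmic gap remains. Finally, the dimension of our hard instances grows with $k$ and $1/\epsilon$, so fewer queries may suffice in a fixed dimension.

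## Appendix A: Geometry of Clusters with a Margin

When $C\in\mathcal F$ is fixed, we write $\mu=\mu(C)$ and $r=r(C)$.

Let $\lambda=1+\epsilon/2$. If $r>0$, let $\theta(C)$ be the integer power of $\lambda$ in $[\lambda r^2,\lambda^2r^2)$. For a singleton put $\theta(C)=0$. Write $\theta=\theta(C)$. Since $\lambda^3\le\gamma^2$, we have $\|x-\mu\|^2\le\theta/\lambda$ on $C$ and $\|x-\mu\|^2>\lambda\theta$ outside $C$. Thus
$$\big|\,\|x-\mu\|^2-\theta\,\big|\ge0.4\,\epsilon\max(\theta,\|x-\mu\|^2)\qquad\text{for all }x\in\mathcal X. \tag{3}$$

Also $\sum_{x\in C}(x-\mu)=0$. So if a nonempty set $A\subseteq\mathcal X$ lies within distance $ar$ of $\mu$, where $a\ge1$, then
$$\|\mu(A)-\mu\|\le ar\,|A\triangle C|/|A|. \tag{4}$$

**Lemma 5 (Few relevant radii).**

*(a) Let $C\in\mathcal F$ and $\|c-\mu\|\le r$. Every data point $x\neq c$ with $\|x-c\|\ge\epsilon r$ lies in the outermost $H$ shells about $c$. This includes every point outside $C$.*

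*(b) For each $z\in\mathcal X$ one can compute, without queries, a set $\Theta(z)$ of size $O(k/\epsilon^3)$ that contains $\theta(C)$ whenever $z\in C\in\mathcal F$.*

*Proof.* (a) Fix an admissible partition containing $C$. The relevant points of $C$ have distances from $c$ in $[\epsilon r,2r]$.

Let $C'$ be another cluster, and let $y$ be its point nearest to $c$. Then $t=\|y-c\|>\epsilon r$. For any $z\in C$, the margin of $C'$ gives
$$\epsilon\, r(C')<\|z-y\|\le2r+t\le2.5\,t/\epsilon .$$
So the distances from $c$ to $C'$ lie in $[t,\,t+2r(C')]\subseteq[t,\,6t/\epsilon^2]$.

Since $\log(1+\epsilon/4)\ge\epsilon/5$, the relevant points of each cluster meet at most $H/k$ shells. Any shell beyond one of these consists of relevant points, which proves (a).

(b) Let $\Theta(z)$ contain $0$ and every power of $\lambda$ within a factor $10$ of $\|x-z\|^2$ for some $x\ne z$ in the outermost $H$ shells about $z$. Its size is $O(H/\epsilon)=O(k/\epsilon^3)$.

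Suppose $r>0$, and let $x$ be the point of $C$ farthest from $z$. The ball of radius $\|x-z\|$ about $z$ contains $C$ and $\mu$, so $r/2\le\|x-z\|\le2r$. By (a), $x$ lies in the outermost $H$ shells. Hence $\theta(C)\in\Theta(z)$. ∎

**Lemma 6 (Learning from a mistake).** *Let $C\in\mathcal F$ and $\|c-\mu\|\le r$, and let $P$ be the output of BinarySearch$(c)$. From any point of $P\triangle C$ one can compute $c'$ with*
$$\|c'-\mu\|^2<\|c-\mu\|^2-\epsilon^2r^2/20 .$$
*In particular, $P=C$ if $\|c-\mu\|\le\epsilon r/5$.*

*Proof.* When the search ends, we know a member of $C$ in shell $a$ if $a\ge1$. For the initial value of $a$ this follows from Lemma 5(a). We also know a nonmember in shell $b=a+1$ if $b\le p$. Pairing the given point with one of these gives $x\in C$ and $y\notin C$ with
$$\|y-c\|^2\le(1+\epsilon/4)\|x-c\|^2 .$$

Put $g=\|y-\mu\|^2-\|x-\mu\|^2>2\epsilon r^2$. Since $\|x-c\|\le2r$,
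$$2\langle x-y,c-\mu\rangle=\|y-c\|^2-\|x-c\|^2-g\le\epsilon r^2-g\le-g/2 .$$
Since $\|y-\mu\|>\gamma\|x-\mu\|$,
$$\|x-y\|^2\le(\|y-\mu\|+\|x-\mu\|)^2\le\frac{\gamma+1}{\gamma-1}\,g\le\frac{2.5\,g}{\epsilon}.$$
Therefore $c'=c+\frac{\epsilon}{10}(x-y)$ reduces the squared distance to $\mu$ by at least $\epsilon g/40>\epsilon^2r^2/20$. Such a reduction is impossible when $\|c-\mu\|\le\epsilon r/5$. ∎

**Lemma 7 (Rigidity).** *Let $C,C'\in\mathcal F$ both contain $z$, have at least $v$ points each, and satisfy $\theta(C)=\theta(C')=\theta>0$. Define*
$$\phi(x)=\left(\frac{x-z}{2\sqrt\theta},\,1\right)\in\mathbb R^{m+1},\qquad S(A)=\sum_{x\in A}\phi(x).$$
*Then $\|\phi\|^2\le2$ on $C\cup C'$, and*
$$\|S(C)-S(C')\|^2\ge\frac{\epsilon v}{13}\,|C\triangle C'| .$$
*Consequently, $C=C'$ or $|C\triangle C'|\ge\epsilon v/26$.*

*Proof.* Both radii are at most $\sqrt\theta$, which gives the bound on $\phi$. Write $\mu'=\mu(C')$ and assume $|C'|\ge|C|$. By (3),
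$$\sum_{x\in C'}(\|x-\mu\|^2-\theta)-\sum_{x\in C}(\|x-\mu\|^2-\theta)\ge0.4\,\epsilon\theta\,|C\triangle C'| .$$
Add the same inequality with the two clusters exchanged. The terms in $\theta$ cancel on the left, and the bias–variance identity gives
$$(|C|+|C'|)\,\|\mu-\mu'\|^2\ge0.8\,\epsilon\theta\,|C\triangle C'| .$$
On the other hand,
$$|C'|(\mu'-\mu)=\sum_{x\in C'}(x-z)-\sum_{x\in C}(x-z)-(|C'|-|C|)(\mu-z).$$
By Cauchy–Schwarz, the right side has norm at most $\sqrt{5\theta}\,\|S(C)-S(C')\|$. Together these give
$$\|S(C)-S(C')\|^2\ge0.08\,\epsilon\,|C'|\,|C\triangle C'| .$$
The last claim follows from $\|S(C)-S(C')\|^2\le2|C\triangle C'|^2$. ∎

The *diameter* of a family of sets is the largest size of a symmetric difference of two members.

**Lemma 8 (Local count).** *Let $R\subseteq\mathcal X$ and $0<v,\Delta\le|R|$. Let $\mathcal A\subseteq\mathcal F$ be a nonempty family of subsets of $R$, each of size at least $v$, with diameter at most $\Delta$. Then*
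$$\log|\mathcal A|=O\left(\log\frac{k|R|}{\epsilon v}+\frac{\Delta}{\epsilon v}\log\frac{e|R|}{\Delta}\right).$$

*Proof.* Some point $z$ belongs to at least a $v/|R|$ fraction of the sets. At least a $1/|\Theta(z)|$ fraction of those have the same value of $\theta$. Restricting to them accounts for the first term.

Put $t=\Delta/(\epsilon v)$. If $\theta=0$ or $t<1/26$, only one set remains. Otherwise we find a large subfamily of half the diameter.

Fix a remaining set $A$. Draw $s=\lceil832\,|R|/(\epsilon v)\rceil$ independent uniform points $y_j$ from $R$, and define
$$\hat S(C)=S(A)+\frac{|R|}{s}\sum_{j=1}^s\big(\mathbf 1_C(y_j)-\mathbf 1_A(y_j)\big)\phi(y_j).$$
This estimator is unbiased, and
$$\mathbb E\|\hat S(C)-S(C)\|^2\le2|R|\Delta/s\le\epsilon v\Delta/416 .$$
Let $\beta=\Delta/|R|$. The index set $I(C)=\{j:y_j\in C\triangle A\}$ has expected size at most $s\beta=O(t)$. By Markov's inequality, each $C$ satisfies both
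$$\|\hat S(C)-S(C)\|^2\le\epsilon v\Delta/104\qquad\text{and}\qquad|I(C)|\le4s\beta$$
with probability at least $1/2$. Fix a sample for which at least half of the sets do so, and keep those sets.

The number of possible index sets is at most
$$\beta^{-4s\beta}(1+\beta)^s\le(e/\beta)^{4s\beta}.$$
Two kept sets with the same index set have the same $\hat S$. They therefore satisfy $\|S(C)-S(C')\|^2\le\epsilon v\Delta/26$, and Lemma 7 gives $|C\triangle C'|\le\Delta/2$.

Since $t\ge1/26$, we have halved the diameter while losing a factor $\exp(O(t\log(e/\beta)))$. Repeat until one set remains. The logarithm of the total loss is
$$\sum_{j\ge0}O\big(2^{-j}t\log(2^je/\beta)\big)=O\big(t\log(e/\beta)\big).\qquad∎$$

Taking $\Delta=\min(4v,|R|)$ gives, for $0<v\le|R|$,
$$\#\{C\in\mathcal F:\ C\subseteq R,\ v\le|C|\le2v\}\le(k|R|/v)^{O(1/\epsilon)}. \tag{5}$$

## Appendix B: Proofs and Supplementary Analyses

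### B.1 Proofs for Deterministic SSAC

**Proof of Proposition 2.** List the clusters by decreasing size, and let $R$ be the set not covered by the earlier ones. The next cluster has at least $|R|/k$ points. Summing (5) over $O(\log k)$ size ranges leaves $k^{O(1/\epsilon)}$ choices for it. This proves the upper bound.

For the lower bound, let $s=\lfloor1/(2\epsilon)\rfloor+1$ and take $ks$ orthonormal vectors. Split them into $k$ groups of size $s$ in any way. Each point has squared distance $1-1/s$ from its own mean and $1+1/s$ from every other mean. The ratio is
$$1+\frac2{s-1}\ge1+4\epsilon>\gamma^2 .$$
So every such partition is admissible and center-based. To count them, arrange the points in $s$ rows of length $k$ and take one point from each row for each group. This gives $(k!)^{s-1}=k^{\Omega(k/\epsilon)}$ distinct partitions. ∎

**Lemma 9 (A table for all targets).** *Let $u<|R|\le2ku$, and let $\rho$ and $\mathcal G$ be as in Algorithm 3. Write $\tau(A)$ for the number of marks in $(0,\rho]$ carried by points of $A$. If $K$ is large enough, there is a table with the following properties.*

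1. *$\tau(R)\le8N|R|/u$.*
2. *Let $C\in\mathcal F$ and $C\subseteq R$. If $u<|C|\le2u$, then $\tau(C)\ge N/2$. If $|C|<u/16$, then $\tau(C)<N/2$.*
3. *For every target $C\in\mathcal G$, the loop in Phase 2 terminates and uses fewer than $N$ marks above $\rho$.*

*Proof.* Let the marks of the different points be independent Poisson processes of rate one. Property 1 fails with probability at most $1/8$, by Markov's inequality.

*Property 2.* A set with more than $u$ points has $\tau<N/2$ with probability at most $e^{-N/8}$. By (5), only $k^{O(1/\epsilon)}$ such sets need to be considered.

A set with size in $[2^{-j-1}u,2^{-j}u)$, where $j\ge4$, has $\tau\ge N/2$ with probability at most
$$(e\,2^{1-j})^{N/2}\le2^{-jN/8}.$$
By (5), there are at most $(2^jk)^{O(1/\epsilon)}$ such sets. For large $K$, all these failure probabilities sum to at most $1/8$.

*Property 3.* Fix $C\in\mathcal G$ and put $\Delta_0=\epsilon u/240$. Let $\mathcal D$ be the family of sets $D=A\triangle A'$ with $A,A'\in\mathcal G$ and
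$$|D|>\Delta_0,\qquad|A\triangle C|\le|D|,\qquad|A'\triangle C|\le|D| .$$
This family does not depend on the table. Every set on which the loop doubles $w$ belongs to $\mathcal D$, because $C\in\mathcal G'$ and the chosen pair attains the diameter of $\mathcal G'$.

For $j\ge0$, the members of $\mathcal G$ within $2^{j+1}\Delta_0$ of $C$ form a family of diameter at most $\min(2^{j+2}\Delta_0,|R|)$. Apply Lemma 8 to it with $v=u/16$. It follows that at most $(k/\epsilon)^{O(2^j)}$ members of $\mathcal D$ have size in $(2^j\Delta_0,2^{j+1}\Delta_0]$. Each of them has $\rho|D|\ge2^j\epsilon N/240$. Hence, for large $K$,
$$\sum_{D\in\mathcal D}e^{-\rho|D|/4}\le\frac12 . \tag{6}$$

Now fix a sequence $D_1,\dots,D_l\in\mathcal D$ with $l\ge1$. It determines weight functions $w_1\equiv\rho,\ w_2,\dots,w_{l+1}$ by successive doubling. Put
$$W=\sum_{i=1}^l\sum_{x\in D_i}w_i(x)\ \ge\ \rho\sum_{i=1}^l|D_i| .$$

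Suppose the run begins with this sequence. The two candidates defining $D_i$ agree on every point with a mark in $(0,w_i(x)]$. So the strip
$$\{(x,h):\ x\in D_i,\ w_i(x)/2<h\le w_i(x)\}$$
contains no mark. The strips for different $i$ are disjoint, because the weight of $x$ doubles whenever $x$ is used. Their total length is $W/2$.

Let $Z$ be the number of marks in $\{(x,h):\rho<h\le w_{l+1}(x)\}$, a region of total length $W$. Conditional on the strips being empty, $Z$ is Poisson with mean at most $W$. So the conditional expectation of $(5/4)^Z$ is at most $e^{W/4}$, and
$$\Pr[\text{the strips are empty and }Z\ge N]\le e^{-W/2}e^{W/4}(4/5)^N\le(4/5)^N\prod_{i=1}^le^{-\rho|D_i|/4}.$$

By (6), the sum of this bound over all nonempty sequences is at most $(4/5)^N$. This bounds the probability that the loop for $C$ ever uses $N$ marks above $\rho$. Similarly, the probability of making $l$ doublings is at most $2^{-l}$, so the loop terminates almost surely.

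Finally, $|\mathcal G|\le k^{O(1/\epsilon)}$ by (5). For large $K$, a union bound over $C$ shows that Property 3 fails with probability at most $1/8$. So all three properties hold for some table. ∎

Only the numbers of marks in finitely many intervals $(0,\rho],(\rho,2\rho],(2\rho,4\rho],\dots$ matter. The three properties can be checked without queries. A suitable table can therefore be found by exhaustive search.

**Lemma 10 (Labeling by votes).** *Any $T$ adaptively chosen points can be labeled deterministically with $T+O(k^2/\epsilon)$ same-cluster queries.*

*Proof.* Keep one representative of each cluster seen so far. Keep also the set $\mathcal V$ of admissible partitions that agree with all labels. For a new point, each member of $\mathcal V$ votes for the representative, if any, with which it places that point. Query the representatives in decreasing order of votes until the answer is yes.

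If all answers are no, the point starts a new cluster. This happens at most $k$ times and costs at most $k^2$ in total.

If the $j$-th answer is yes, then $\mathcal V$ shrinks by a factor of at least $j$. By concavity of the logarithm,
$$j\le1+\frac{k}{\log k}\log j\qquad\text{for }1\le j\le k .$$
The true partition always remains in $\mathcal V$. So by Proposition 2 the values $\log j$ sum to $O((k/\epsilon)\log k)$, which gives the bound. ∎

**Proof of Theorem 1.** Consider one stage, with the table from Lemma 9. By Property 2, every true cluster in $R$ with more than $u$ points is heavy, and every heavy cluster belongs to $\mathcal G$. By Property 1, there are at most $16|R|/u$ heavy clusters.

Let $C$ be heavy, and let $A$ be the set chosen in Step 3. Since $C\in\mathcal G'$, we have $r(A)\le r$ and $|A\triangle C|\le\epsilon u/240$. In particular $A$ meets $C$, so $A$ lies within $3r$ of $\mu$. By (4),
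$$\|\mu(A)-\mu\|\le3r\cdot\frac{\epsilon u/240}{u/16}=\frac{\epsilon r}{5}.$$
Lemma 6 shows that the output is $C$.

By Properties 1 and 3, the stage labels $O(N|R|/u)$ points. By (1), all stages together label $O(kN)$ points. There are at most $k$ binary searches. With Lemma 10, the total number of queries is
$$O\big(kN+k^2/\epsilon+k\log(k/\epsilon)\big)=O(\Lambda(k,\epsilon)).$$
Repeating unanswered queries gives the statement for weak oracles. ∎

### B.2 Proofs for Polynomial-Time SSAC

**Lemma 11 (Contraction).** *Let $C\in\mathcal F$ with $C\subseteq R$. Suppose $\theta=\theta(C)>0$ and $|C|\le U\le\min(2|C|,|R|)$. Then for every $c$, the step (2) satisfies*
$$\mathbb E\|c^+-\mu\|^2\le(1-\epsilon/1000)\,\|c-\mu\|^2 .$$

*Proof.* Put $\omega=|C|/|R|$, so that $1/4\le B\omega\le1$. Define
$$W=\omega\|c-\mu\|^2,\qquad G=\frac1{|R|}\sum_{x\in C\triangle P}\big|\,\|x-\mu\|^2-\theta\,\big| .$$
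Let $\zeta(x)=(\mathbf 1_C(x)-\mathbf 1_P(x))(c-x)$, and let $\bar\zeta$ be its average over $R$. Each bracket in (2) has mean $\omega(c-\mu)+\bar\zeta$ and variance at most $4\,\mathbb E\|\zeta\|^2$.

Multiply the identity
$$2\langle c-x,c-\mu\rangle=(\|x-c\|^2-\theta)-(\|x-\mu\|^2-\theta)+\|c-\mu\|^2$$
by $\mathbf 1_C(x)-\mathbf 1_P(x)$ and average over $R$. The first term contributes a nonnegative amount, because $C$ is feasible in the minimization defining $P$. The second contributes $G$. The third contributes at least $-W$, because $|P|\le2|C|$. So the sum $Y$ of the $B$ brackets satisfies
$$2\langle\mathbb EY,c-\mu\rangle\ge B(2W+G-W)=B(W+G).$$

Next, $|C\triangle P|\le3|C|$. By (3),
$$\mathbb E\|\zeta\|^2\le\frac2{|R|}\sum_{x\in C\triangle P}\big(\|x-\mu\|^2+\|c-\mu\|^2\big)\le\frac{5G}\epsilon+6W\le\frac{5(W+G)}{\epsilon}.$$
By Cauchy–Schwarz, $\|\bar\zeta\|^2\le3\omega\,\mathbb E\|\zeta\|^2$. Using $B\omega\le1$, we get
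$$\mathbb E\|Y\|^2\le B^2\big(2\omega W+2\|\bar\zeta\|^2\big)+4B\,\mathbb E\|\zeta\|^2\le B\big(2W+10\,\mathbb E\|\zeta\|^2\big)\le\frac{51B(W+G)}\epsilon .$$
So the squared error decreases in expectation by at least
$$\frac\epsilon{120}\left(1-\frac{51}{120}\right)B(W+G)\ge\frac{\epsilon B\omega}{240}\|c-\mu\|^2\ge\frac{\epsilon}{960}\|c-\mu\|^2 .\qquad∎$$

**Proof of Theorem 3.** Put $\delta'=\min(\delta,(\epsilon/k)^2)$. We bound the failure probability by $\delta'$.

*Correctness.* Consider a stage with no earlier failure. The expected count of each cluster in the first batch is at most $4N$. By Chernoff bounds, all counts are within $N/20$ of their means except with probability $2ke^{-\Omega(N)}$. In that case every cluster with more than $u$ points is processed. Moreover, every processed cluster satisfies $|C|\ge u/4$ and $|C|\le U\le2|C|$. In particular $BN\le4T$, so the second batch is large enough.

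Fix a processed cluster. If $r=0$, then $A_0=C$. Otherwise take $\theta=\theta(C)$. The initial error is at most $r$. By Lemma 11 and Markov's inequality, the final center is within $\epsilon r/5$ of $\mu$ except with probability $25\epsilon^{-2}e^{-\epsilon N/1000}$. Then $A_\theta=C$, because
$$(1+\epsilon/5)r\le\sqrt\lambda\,r\le\sqrt\theta<\lambda r<(1+4\epsilon/5)r .$$

The third batch is independent of the candidates. A candidate with $|A\triangle C|>\epsilon|C|/20$ agrees with $C$ on it with probability at most $e^{-\epsilon N/20}$. So, except with probability $|\Theta(z)|e^{-\epsilon N/20}$, the selected set $A$ has $|A\triangle C|\le\epsilon|C|/20$.

The selected parameter is at most $\theta(C)$, so $A$ lies in a ball of radius at most $1.25r$. Since $A$ meets $C$, it lies within $3.5r$ of $\mu$. Now (4) gives $\|\mu(A)-\mu\|\le\epsilon r/5$, and BinarySearch outputs $C$.

By (1), at most $4k$ stages and $72kN$ samples occur up to and including the stage of the first failure. For large $K$, each stage fails with conditional probability at most $\delta'/(4k)$.

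*Labeling rule.* Keep one representative of each cluster seen. Once a cluster has $\lceil1/\epsilon\rceil$ samples, let $c$ be their mean and take BinarySearch$(c)$ as its prediction. To label $x$, first query the representatives of the clusters whose predictions contain $x$. If no answer is yes, query all representatives. Whenever an answer contradicts a prediction, update that cluster's center by Lemma 6 and recompute its prediction.

*Number of queries.* The initial center of a cluster is within $r$ of $\mu$, and updates preserve this. Up to the first failure, we may view the samples from each cluster as successive terms of an independent uniform sequence in that cluster. The mean of the first $\lceil1/\epsilon\rceil$ terms has expected squared error at most $\epsilon r^2$. By Lemma 6, each cluster therefore makes at most $20/\epsilon$ updates in expectation.

A sample costs one query, apart from two charges. Each of the first $\lceil1/\epsilon\rceil$ samples of a cluster costs $O(k)$ more. Each update or initialization costs $O(k+\log(k/\epsilon))$. The expected cost up to the first failure is thus
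$$O\left(kN+\frac k\epsilon\Big(k+\log\frac k\epsilon\Big)\right).$$
Because of the limit on samples, no run makes more than $O(k^2N\log(k/\epsilon))$ queries. Failures have probability at most $(\epsilon/k)^2$, so they add $O(kN)$ in expectation. Repeating unanswered queries gives the stated bound.

*Running time.* Each step (2) and each binary search takes $O(n(m+\log n))$ operations. Their number is polynomial in $k$, $1/\epsilon$ and $N$. ∎

### B.3 Proofs for the Lower Bounds

Let $V$ consist of $J$ disjoint copies, called *blocks*, of the grid $[n_1]\times\dots\times[n_\ell]$. Put $M=\prod_in_i$. A *box* is a subset of one block of the form $I_1\times\dots\times I_\ell$ with all $|I_i|=s$. A *pattern* is a union of at most one box from each block.

**Lemma 12 (Movable boxes).** *Let $\ell\ge2$, let $n_1$ be even, and put $g=s^{\ell-1}/\ell$. Suppose*
$$\sum_i\frac s{n_i}\le1,\qquad M\ge22\,\ell s^\ell,\qquad\epsilon\le\frac{g}{6JM}.$$
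*Then $V$ and an additional set $A$ can be embedded in Euclidean space so that, for every pattern $S$, the partition $\{A\cup S,\ V\setminus S\}$ is center-based and has the $\gamma$-margin property.*

*Proof.* All vectors named $e$ below are orthonormal. Map the point $v=(v_1,\dots,v_\ell)$ of block $j$ to
$$\psi(v)=\frac1{\sqrt\ell}\sum_{i=1}^\ell\left(e_{j,i,v_i}-\frac1{n_i}\sum_{t=1}^{n_i}e_{j,i,t}\right).$$
These vectors are distinct, sum to zero, and have a common norm $b\le1$. Different blocks are orthogonal. Within a block,
$$\langle\psi(v),\psi(v')\rangle=\frac1\ell\sum_i\big(\mathbf 1[v_i=v_i']-1/n_i\big).$$

Let $\nu=\sum_is/n_i$ and $f=g(\ell-\nu)$, so that $g\le f\le\ell g$. For a pattern $S$, put $\sigma=\sum_{v\in S}\psi(v)$ and $F(v)=\langle\psi(v),\sigma\rangle$. In a block without a box, $F=0$. In a block with a box, $F(v)=g(\#\{i:v_i\in I_i\}-\nu)$. Hence
$$F=f\ \text{ on }S,\qquad-f\le F\le f-g\ \text{ on }V\setminus S,\qquad\|\sigma\|^2=f|S| .$$

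Let $A$ consist of the $|V|$ points $he_0\pm be_t$ for $1\le t\le|V|/2$, where $|V|h^2=4f-2g$. The two cluster means are
$$\mu_1=\frac{|V|he_0+\sigma}{|V|+|S|},\qquad\mu_2=-\frac{\sigma}{|V|-|S|}.$$
Put $\xi=|S|/|V|\le1/(22\ell)$ and $E_i(x)=|V|(\|x-\mu_i\|^2-b^2)$. For $v\in V$ and $a\in A$, expansion gives
$$E_1(v)=\frac{4f-2g+f\xi}{(1+\xi)^2}-\frac{2F(v)}{1+\xi},\qquad E_2(v)=\frac{f\xi}{(1-\xi)^2}+\frac{2F(v)}{1-\xi},$$
$$E_1(a)=\frac{(4f-2g)\xi^2+f\xi}{(1+\xi)^2},\qquad E_2(a)=4f-2g+\frac{f\xi}{(1-\xi)^2}.$$

Replacing $\xi$ by $0$ changes each expression by at most $11f\xi\le g/2$. After this replacement, every point has value at most $2f-2g$ for its own mean and at least $2f$ for the other mean.

Let $D=b^2+(2f-1.5g)/|V|$, and note that $0<D\le2$. Every squared distance from a point to its own mean is at most $D$. Every squared distance to the other mean is at least
$$D+g/|V|\ge(1+3\epsilon)D>\gamma^2D .$$
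Both properties follow. ∎

To obtain $k$ clusters, take $\lfloor k/2\rfloor$ translates of this configuration, placed far apart. Add one distant point if $k$ is odd. Each translate may have its own pattern.

**Proof of Theorem 4.** An algorithm that makes at most $Q$ queries in expectation receives at most $qQ$ answers in expectation.

Suppose it succeeds with probability at least $2/3$, and fix any distribution on instances. Stop the algorithm if it needs more than $12qQ$ answers. Then fix its coins and the oracle's abstentions. By Markov's inequality and averaging, we obtain a deterministic algorithm for a perfect oracle that makes $T\le12qQ$ queries and succeeds with probability at least $7/12$ on that distribution.

*The term $k^2/\epsilon$.* Take the orthonormal vectors from Proposition 2 with a uniformly random partition into groups of size $s$. We may assume that no pair already connected by yes answers is queried. A run then has at most $Y=k(s-1)$ yes answers.

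Correctly recovered partitions reach distinct leaves of the decision tree. For any $\alpha\in(0,1)$, the weights $\alpha^{\#\text{yes}}(1-\alpha)^{\#\text{no}}$ of the leaves sum to at most one.

If $k\ge12$, take $\alpha=6/k$. There are at least $(k!)^{s-1}\ge(k/e)^Y$ partitions, so
$$\tfrac7{12}\,(k/e)^Y(6/k)^Ye^{-12T/k}\le1 .$$
This gives $T\ge kY/48$. If $k<12$, then $2^T\ge\frac7{12}2^{s-1}$, so $T\ge(s-1)/5$. Since $s-1\ge1/(4\epsilon)$, both cases give $T=\Omega(k^2/\epsilon)$.

This proves the first term in both (a) and (b). For the second terms we may therefore assume that $\epsilon$ is below a small absolute constant.

*The second term in (a).* Take $\ell=2$, $J=1$ and $n_2=\lfloor1/(48\epsilon)\rfloor$. Let $s$ be the largest integer with $3s\,16^s\le n_2$, and put $n_1=4s$. Then $s=\Theta(\log(1/\epsilon))$, and the conditions of Lemma 12 hold.

Any set containing at least half of this grid contains a box. Indeed, at least $n_2/3\ge s\,16^s$ columns contain $s$ or more of its points. There are at most $16^s$ sets of $s$ rows, so some $s$ of these columns contain the same $s$ rows.

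Run an algorithm that never errs on the instance in which all patterns are empty. Suppose its answered queries touch at most half of the grid in some translate. Then a box is untouched, and moving that box changes the clustering but no answer. So this event has probability zero. The number of answers is therefore at least
$$\lfloor k/2\rfloor\,M/4=\Omega\left(\frac k\epsilon\log\frac1\epsilon\right).$$

*The second term in (b).* Take $s=2$ and $n_i=2^{2^i}$, so that $M\le4^{2^\ell}$. Let $\ell$ be the largest integer with $64^{2^\ell}\le1/(192\epsilon)$. We may assume $\ell\ge3$. Put $J=\lfloor g/(6\epsilon M)\rfloor$. Then $J\ge32M^2$, the conditions of Lemma 12 hold, and
$$JM\ge\frac g{12\epsilon}=\Omega\left(\frac{\log(1/\epsilon)}{\epsilon\log\log(1/\epsilon)}\right).$$

Again any half of a block contains a box, by Erdős's argument [11]. Suppose a subset of $[n_i]\times\Gamma$ has density at least $2/n_i$, where $\Gamma$ is a finite set. Let $d_y$ be the size of its fiber over $y\in\Gamma$. The average of $d_y$ is at least $2$, so by convexity the average of $d_y(d_y-1)$ is at least $2$. Hence some two elements of $[n_i]$ lie together in at least a fraction $2/n_i^2=2/n_{i+1}$ of the fibers. Start from density $2/n_1=1/2$ and repeat for $i=1,\dots,\ell$.

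There are $J'=J\lfloor k/2\rfloor$ blocks in all translates together. Independently in each block, place no box with probability $1/2$, and otherwise place a uniformly random box. Strengthen the oracle so that it reveals whether each of the two queried points is in the pattern.

Suppose $T\le J'M/32$. Then at most $J'/8$ blocks have more than half of their points revealed. Call a block *open* if at most half of its points are revealed and none of them is in the pattern. By Hoeffding's inequality, at least $J'/4$ blocks have no box, except with probability $e^{-J'/8}$. In that case at least $J'/8$ blocks are open.

A transcript constrains each block separately, so the blocks remain independent given the transcript. In an open block, the most likely state is the absence of a box. At least one box is also consistent with the transcript. There are at most $M^2$ boxes, so its probability is at least $M^{-2}$ times as large. Thus no state of an open block has conditional probability above $(1+M^{-2})^{-1}$.

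Since $J'\ge32M^2$, the success probability is at most
$$e^{-J'/8}+(1+M^{-2})^{-J'/8}\le e^{-4}+2^{-4}<\frac7{12}.$$
This is a contradiction. Hence $T>J'M/32$, which is the second term in (b). ∎
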